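\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\FL}{\mathrm{FL}}
\newcommand{\eps}{\epsilon}
\newcommand{\rel}{\mathrm{rel}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Epi}{Epi}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\title{Approximating the Set-Valued Return Function of Constrained Multiobjective Optimal Control Problems (MOC): Sharp Rates for Almost Every Constraint Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guigue proved that a lattice dynamic programming scheme for finite-horizon multiobjective optimal control converges in the sense of epigraphs. His theorem concerns bounded Lipschitz data, the Pareto order and no constraints, and it gives no rate. We extend the scheme to mixed state--control and terminal constraints $g\le b$, $\psi\le b$ that are Lipschitz in the state, to a free final time, and to any pointed closed convex ordering cone $P\subset\R^p$. No constraint qualification, controllability or convexity is assumed. At every level $b$, the epigraphs converge to that of the relaxed problem. Let $\delta=\eps+h/\eps$, where $\eps$ is the time step and $h$ the mesh, and let $P$ have nonempty interior. For almost every $b$, the epigraphs converge locally in measure at the rate $\delta$. For a given initial condition and almost every $b$, the sets dominated by the computed and the exact Pareto optimal sets are at Hausdorff distance $O(\delta^{1/p})$. More generally, this distance is $O(\delta^{\gamma/p})$ outside a set of levels of zero $\gamma$-dimensional Hausdorff measure, $0<\gamma\le1$. The exponents $\gamma/p$ are optimal, even for $C^\infty$ data with three states and one linear constraint. Finally, a filtered output converges to the Pareto optimal set itself at all but countably many feasible levels, and no deterministic method based on point evaluations achieves this at every level.
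\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{}{CONVERGENCE RATES FOR CONSTRAINED (MOC)}

\section{Introduction}

A vehicle or a robot arm usually has to balance several costs, such as time, energy and risk. It also has to avoid obstacles, respect actuator limits that depend on its state, and reach a target. The solution of such a multiobjective optimal control problem (MOC) with $p$ costs is the set of attainable cost vectors that are minimal for an ordering cone $P\subset\R^p$. As a function of the initial time and state, this Pareto optimal set is the set-valued return function $V$. When the attainable costs do not form a convex set, weighted sums can miss large parts of $V(t,x)$, and one is led to approximate the whole set on a grid. Our purpose is to determine how fast such an approximation converges when nothing is assumed about the way the dynamics meets the constraints.

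Our starting point is the theorem of Guigue \cite[\S6]{Guigue}. For bounded Lipschitz data, $P=\R^p_+$ and no constraints, he derived a multiobjective dynamic programming equation from the viability kernel algorithm of \cite{CQS99,CQS00}. He proved that the epigraph of its solution converges to the epigraph of $V$ in the sense of Painlev\'e--Kuratowski as $\delta=\eps+h/\eps\to0$. Here $\eps$ is the time step and $h$ the mesh. He named general cones, state constraints and exit times as directions for further work. Other methods rely on Hamilton--Jacobi equations. Kumar and Vladimirsky \cite{KV} add budget variables to the state. D\'esilles and Zidani \cite{DZ}, building on \cite{ABZ}, treat state constraints without controllability and recover the Pareto front from the zero level set of an auxiliary value function. An error bound for such a function does not by itself locate its zero level set. A recent Hamilton--Jacobi method for static problems is given in \cite{LCLD}.

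Error estimates are available for the related problem of computing reachable sets. Without constraints, the Euler scheme on a grid has error $O(\delta)$ \cite{DF,BR,RW}. With state constraints, convergence holds under weak assumptions \cite{CQS99,Rieger16}, but the rates we know of need an additional stability hypothesis, such as a smooth constraint with inward pointing velocities \cite{BCL} or a shadowing property \cite{Rieger09}. Inward pointing already fails for a budget on a resource that cannot be replenished.

In this paper we make no such hypothesis. We write the constraints as $g(x,u)\le b$ and $\psi(x)\le b$, with $g$ and $\psi$ Lipschitz in $x$, and we describe the error as a function of the level $b$. Every closed constraint set has this form. The same formulation also covers bounded discontinuous dynamics and costs, with $b$ acting as a tolerance (Remark~\ref{rem:rough}). At every level, the epigraphs converge to the epigraph of the relaxed problem. This is in the spirit of \cite{CQS99} and contains Guigue's theorem. The main results are quantitative. Suppose that $P$ has nonempty interior, fix $(t,x)$, and let $0<\gamma\le1$. Outside a set of levels of zero $\gamma$-dimensional Hausdorff measure, the scheme approximates $V(t,x)+P$ with Hausdorff error
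$$O(\delta^{\gamma/p}).$$
In particular, the error is $O(\delta^{1/p})$ for almost every level. For almost every level, the epigraphs also converge locally in measure with order one. We show that each exponent $\gamma/p$ is attained by a problem with $C^\infty$ data. The exceptional levels cannot be removed: at a prescribed level, convergence can be arbitrarily slow.

The upper bounds are proved by enclosing the discrete problem between two continuous problems at nearby levels. Clarke observed that a scalar problem with inequality constraints is calm for almost every right-hand side, because its value is monotone \cite[\S6.4]{Clarke}. For $p=\gamma=1$, our argument combines that observation with the Euler estimate. For several objectives, we replace the value by the dominated volume, which is the hypervolume indicator of \cite{ZT}. For the lower bounds, we embed in a smooth control system a knapsack problem with infinitely many items, whose solutions fill a cube in Morton's bit-interleaving order \cite{Morton}. The use of binary choices to produce an interval of critical values goes back to Kupka's counterexample to Sard's theorem in infinite dimension \cite{Kupka}.

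We state the problem in \S\ref{s:P} and collect facts about ordered sets in \S\ref{s:moo}. In \S\ref{s:level} we study how $V$ depends on the level. The scheme is defined and compared with the continuous problem in \S\ref{s:approx}, and the convergence theorems follow in \S\ref{s:conv}. In \S\ref{s:algo} we give an algorithm that returns admissible controls and a computable error bound. At all but countably many feasible levels, its output converges to the Pareto optimal set itself. The examples of \S\ref{s:ex} prove the lower bounds, and \S\ref{s:con} concludes.

\section{A constrained multiobjective finite-horizon optimal control problem}\label{s:P}

All spaces carry the supremum norm, and $\B$ is the closed unit ball. Let $I=[0,T]$ and let $U\subset\R^m$ be nonempty and compact. The data are continuous functions
$$f:\R^n\times U\to\R^n,\quad L:\R^n\times U\to\R^p,\quad g:\R^n\times U\to\R,\quad\psi:\R^n\to\R.$$
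We fix $M\ge1$ and $K>0$ and assume throughout that $\|f\|\le M$, $\|L\|\le M$, and that $f(\cdot,u)$, $L(\cdot,u)$, $g(\cdot,u)$ and $\psi$ are $K$-Lipschitz for every $u\in U$.

A \emph{process} from $(t,x)\in I\times\R^n$ consists of a final time $\tau$, a measurable control $u:[t,\tau]\to U$, and the solution of $\dot x(s)=f(x(s),u(s))$, $x(t)=x$. We treat two versions together. In the \emph{fixed-time} version $\tau=T$, and in the \emph{free-time} version $\tau$ is any point of $[t,T]$. The process is \emph{admissible at level} $b\in\R$ if
\begin{equation}\label{eq:constr}
g(x(s),u(s))\le b\ \text{ for a.e. }s\in[t,\tau],\qquad\psi(x(\tau))\le b.
\end{equation}
We use the normalization
\begin{equation}\label{eq:norm}
\psi(x)\ge\min_{u\in U}g(x,u).
\end{equation}
It is obtained by replacing $\psi$ with the larger of the two sides, which affects only processes of zero duration.

The objective space $Y_b(t,x)$ is the set of costs $\int_t^\tau L(x(s),u(s))\,\mathrm{d}s$ of the processes admissible at level $b$. The set-valued return function and its epigraph are
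$$V_b(t,x)=\E(\cl Y_b(t,x),P),\qquad\Epi(V_b)=\mathrm{Graph}(V_b+P),$$
where $\E(\cdot,P)$ is the set of Pareto optimal elements (\S\ref{s:moo}). These sets may be empty.

We also need the relaxed problem. Put
$$\FL_b(x)=\co\{(f(x,u),L(x,u)):\ u\in U,\ g(x,u)\le b\},$$
a compact convex set, possibly empty. A \emph{relaxed process} at level $b$ is an absolutely continuous curve $\xi(\cdot)=(x(\cdot),z(\cdot))$ on $[t,\tau]$, with $\tau$ as above, such that
$$\xi(t)=(x,0),\qquad\dot\xi(s)\in\FL_b(x(s))\ \text{ a.e.},\qquad\psi(x(\tau))\le b.$$
Let $Y^\rel_b(t,x)$ be the set of the costs $z(\tau)$, and let $V^\rel_b(t,x)=\E(Y^\rel_b(t,x),P)$. We have $Y_b(t,x)\subset Y^\rel_b(t,x)\subset MT\B$, and both objective spaces increase with $b$.

The problem of \cite{Guigue} is the fixed-time version with $P=\R^p_+$, $g=\psi=-1$ and $b=0$. A nonempty closed constraint set for $(x,u)$ and a nonempty closed target are represented by their distance functions, at level $0$.

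\begin{remark}\label{rem:rough}\rm
The setting includes problems with no continuity at all. Let $f_0$ and $L_0$ be arbitrary functions bounded by $M$ on $X_0\times U_0$, where $X_0\subset\R^n$ is closed and both sets are nonempty. Let $D$ be the closure of $\{(x,f_0(x,w),L_0(x,w)):x\in X_0,\ w\in U_0\}$. Take
$$U=M\B\subset\R^{n+p},\quad(f,L)(x,u)=u,\quad g(x,u)=\dist((x,u),D),\quad\psi(x)=\dist(x,X_0).$$
Our assumptions hold with $K=1$. At level $0$, the relaxed processes solve the inclusion obtained from $(f_0,L_0)$ by closing the graph and convexifying the values. A level $b>0$ allows errors of size $b$ in the state, the velocity and the running cost.
\end{remark}

\section{Multiobjective Optimization}\label{s:moo}

Throughout, $P\subset\R^p$ is a closed convex cone with $P\cap(-P)=\{0\}$. We call $P$ \emph{solid} if its interior is nonempty, as is the case for $\R^p_+$. We fix a nonzero linear form $\ell$ with $\ell(v)\ge\|v\|$ for all $v\in P$.

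\begin{definition}
The Pareto optimal set of $S\subset\R^p$ is
$\E(S,P)=\{y\in S:\ S\cap(y-P)=\{y\}\}$.
\end{definition}

Since $P$ is pointed and convex, $\E(S,P)=\E(S+P,P)$. If $S$ is compact and $y\in S$, any minimizer of $\ell$ on $S\cap(y-P)$ is Pareto optimal. This gives the classical external stability property
\begin{equation}\label{eq:ext}
S+P=\E(S,P)+P.
\end{equation}

Let $\Hd$ be the Hausdorff distance, with $\Hd(\emptyset,\emptyset)=0$ and $\Hd(\emptyset,S)=\infty$ for $S\ne\emptyset$. We compare two sets through the sets they dominate:
$$d_P(S,S')=\min\{1,\ \Hd(S+P,S'+P)\}.$$
By (\ref{eq:ext}), this number does not change when a compact set is replaced by its Pareto optimal set. For nested sets and a solid cone, it is controlled by volume.

\begin{lemma}\label{lem:vol}
Let $S\subset S'\subset R\B$ be compact, $Q=(R+1)\B$ and $c_P=\vol(P\cap\B)$. Then
$$c_P\,d_P(S,S')^p\le\vol((S'+P)\cap Q)-\vol((S+P)\cap Q).$$
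\end{lemma}
\begin{proof}
We may assume that $r=d_P(S,S')>0$. Adding an element of $P$ to a point does not increase its distance to $S+P$. Hence some $y\in S'$ satisfies $\dist(y,S+P)\ge r$. The points $y+v$ with $v\in P$ and $\|v\|<r$ lie in $(S'+P)\cap Q$ and not in $S+P$. They form a set of volume $c_Pr^p$.
\end{proof}

Convergence for $d_P$ does not imply convergence of the Pareto optimal sets. It does so after filtering with a dilating cone of Henig's type \cite{Henig}, provided that a bound on the error is known. For $0<\theta\le\theta_0:=1/(2\|\ell\|)$, let
$$P_\theta=\{v+w:\ v\in P,\ \|w\|\le\theta\ell(v)\}.$$
This is a convex cone, and $\ell(v+w)\ge\ell(v)/2$ for such $v,w$. So $\ell$ is positive on $P_\theta\setminus\{0\}$, and (\ref{eq:ext}) holds for $P_\theta$ and finite sets.

\begin{lemma}\label{lem:filter}
Let $S$ be nonempty and compact. Let $A_k$ be uniformly bounded finite sets with $\Hd(A_k+P,S+P)\le\rho_k$, where $\rho_k>0$. If $\theta_k\to0$ and $\rho_k/\theta_k\to0$, then $\Hd(\E(A_k,P_{\theta_k}),\E(S,P))\to0$.
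\end{lemma}
\begin{proof}
Write $E_k=\E(A_k,P_{\theta_k})$ and take $a\in E_k$. There are $y\in\E(S,P)$, $a'\in A_k$ and $v,v'\in P$ with $\|a-y-v\|\le\rho_k$ and $\|y-a'-v'\|\le\rho_k$. If $\theta_k\ell(v+v')\ge2\rho_k$, then $a-a'\in P_{\theta_k}$ and $\ell(a-a')>0$, which contradicts $a\in E_k$. Hence $\|v\|\le\ell(v+v')<2\rho_k/\theta_k$, and
$$\dist(a,\E(S,P))\le\rho_k+2\rho_k/\theta_k.$$

Conversely, take $y\in\E(S,P)$. Choose $a_k\in A_k$ and $v_k\in P$ with $\|y-a_k-v_k\|\le\rho_k$. Write $a_k=a_k'+v_k'+w_k$ with $a_k'\in E_k$, $v_k'\in P$ and $\|w_k\|\le\theta_k\ell(v_k')$. The numbers $\ell(v_k')\le2\ell(a_k-a_k')$ are bounded, so $w_k\to0$. Every cluster point of $(a_k')$ therefore lies in $(y-P)\cap(S+P)=\{y\}$. Thus $\dist(y,E_k)\to0$. The functions $\dist(\cdot,E_k)$ are $1$-Lipschitz, so this convergence is uniform on the bounded set $\E(S,P)$.
\end{proof}

\section{Dependence of the set-valued return function on the level}\label{s:level}

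In this section, we show that the relaxed problem is upper semicontinuous at every level, and we bound its oscillation at most levels. The first statement is the usual compactness of trajectories. We include the proof because $\FL_b$ may have empty values.

\begin{proposition}\label{prop:closed}
The set $\{(b,t,x,z):z\in Y^\rel_b(t,x)\}$ is closed. In particular, $Y^\rel_b(t,x)$ is compact and $\Epi(V^\rel_b)$ is closed.
\end{proposition}
\begin{proof}
By Carath\'eodory's theorem and the compactness of $U$, the bounded map $(b,x)\mapsto\FL_b(x)$ has a closed graph. Let $(b_k,t_k,x_k,z_k)\to(b,t,x,z)$, where $z_k$ is the cost of a relaxed process $\xi_k$ on $[t_k,\tau_k]$ from $(t_k,x_k)$ at level $b_k$. Extend $\xi_k$ to $I$ by constants. These curves are $M$-Lipschitz, so along a subsequence $\tau_k\to\tau$ and $\xi_k\to\xi=(x(\cdot),z(\cdot))$ uniformly. The initial and terminal conditions pass to the limit, and $z(\tau)=z$.

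Let $s\in(t,\tau)$ be a point where $\xi$ is differentiable, and let $\eta>0$. For $(b',x')$ near $(b,x(s))$, we have $\FL_{b'}(x')\subset\FL_b(x(s))+\eta\B$. For small $r>0$ and large $k$, the compact convex set on the right therefore contains $(\xi_k(s+r)-\xi_k(s))/r$. Letting $k\to\infty$, $r\to0$ and $\eta\to0$ in turn gives $\dot\xi(s)\in\FL_b(x(s))$. The last assertions follow from $Y^\rel_b\subset MT\B$ and (\ref{eq:ext}).
\end{proof}

For $0<\gamma\le1$, we say that a property holds for \emph{$\gamma$-almost every} $b$ if it fails only on a set of zero $\gamma$-dimensional Hausdorff measure. For $\gamma=1$, this is almost everywhere in the sense of Lebesgue. The next lemma is a standard density estimate; see \cite[Chapter~6]{Mattila}.

\begin{lemma}\label{lem:density}
Let $\nu:\R\to\R$ be nondecreasing. For $\gamma$-almost every $b$, we have $\nu(b+\eta)-\nu(b-\eta)=O(\eta^\gamma)$ as $\eta\to0^+$.
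\end{lemma}
\begin{proof}
Let $N$ be the set of points of $[-k,k]$ where the estimate fails. Fix $\Lambda>0$ and $0<r\le1$. Each $b\in N$ is the center of a closed interval of radius $\eta\le r$ across which $\nu$ increases by more than $\Lambda\eta^\gamma$. By the Vitali covering lemma, there is a countable disjoint subfamily, with radii $\eta_i$, whose fivefold enlargements cover $N$. We have
$$\sum_i(10\eta_i)^\gamma\le10\,\big(\nu(k+1)-\nu(-k-1)\big)/\Lambda.$$
Let $r\to0$ and $\Lambda\to\infty$, and take the union over integers $k$.
\end{proof}

When volume gives no information, counting cubes yields almost the same exponent.

\begin{lemma}\label{lem:cubes}
Let $(S_b)_{b\in\R}$ be a nondecreasing family of subsets of a bounded set in $\R^d$. Then $\Hd(S_{b-\eta},S_{b+\eta})\to0$ as $\eta\to0^+$ for all but countably many $b$. For $\gamma$-almost every $b$, this distance is $O(\eta^a)$ for every $a<\gamma/d$.
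\end{lemma}
\begin{proof}
For $0<r\le1$, cover the bounded set by $O(r^{-d})$ cubes of side $r$. For each cube $Q$, let $b_Q=\inf\{b:S_b\cap Q\ne\emptyset\}$, and let $N_r$ be the set of those $b_Q$ that are finite. Suppose that $[b-\eta,b+\eta]$ does not meet $N_r$. A cube that meets $S_{b+\eta}$ has $b_Q\le b+\eta$, hence $b_Q<b-\eta$, and so it meets $S_{b-\eta}$. Thus $\Hd(S_{b-\eta},S_{b+\eta})\le r$. The first claim follows for $b\notin\bigcup_kN_{1/k}$.

Now fix $0<a<\gamma/d$, and take $\eta_k=2^{-k}$ and $r_k=\eta_k^a$. Since $\sum_kr_k^{-d}\eta_k^\gamma<\infty$, the points that lie within $\eta_k$ of $N_{r_k}$ for infinitely many $k$ form a set of zero $\gamma$-dimensional measure. At every other point, the distance is $O(\eta^a)$ by monotonicity in $\eta$. Finally, let $a$ increase to $\gamma/d$ along a sequence.
\end{proof}

\begin{proposition}\label{prop:osc}
Fix $(t,x)$ and $0<\gamma\le1$, and put
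$$\osc(b,\eta)=d_P\big(Y^\rel_{b-\eta}(t,x),Y^\rel_{b+\eta}(t,x)\big).$$
\begin{enumerate}
\item[\rm(i)] For all but countably many $b$, $\osc(b,\eta)\to0$ as $\eta\to0^+$. For $\gamma$-almost every $b$, $\osc(b,\eta)=O(\eta^a)$ for every $a<\gamma/p$.
\item[\rm(ii)] If $P$ is solid, then $\osc(b,\eta)=O(\eta^{\gamma/p})$ for $\gamma$-almost every $b$. Moreover, for every $\eta>0$,
$$\int_\R\osc(b,\eta)^p\,\mathrm{d}b\le2\eta\,(2MT+2)^p/c_P.$$
\end{enumerate}
Here and below, integrals in $b$ may be read as upper integrals.
\end{proposition}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:cubes}, since $d_P\le\Hd$. For (ii), let
$$\nu(b)=\vol\big((Y^\rel_b(t,x)+P)\cap(MT+1)\B\big).$$
This function is nondecreasing, with values in $[0,(2MT+2)^p]$. By Lemma~\ref{lem:vol}, $c_P\osc(b,\eta)^p\le\nu(b+\eta)-\nu(b-\eta)$. Lemma~\ref{lem:density} gives the first claim. The second follows because the integral of the right-hand side is $2\eta(\nu(+\infty)-\nu(-\infty))$.
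\end{proof}

\section{Approximation of the objective space}\label{s:approx}

\subsection{The multiobjective dynamic programming equation}

We keep the discretization parameters of \cite{Guigue}. Let $0<4h<\eps\le1$, $\R_h=h\mathbf{Z}$, $I_h=[-h,T+h]\cap\R_h$, and
$$\delta=\eps+h/\eps,\qquad\alpha=2h+\eps hK+\eps^2KM,\qquad T_{\eps,h}=T-M\eps-h.$$
A \emph{node} is a point $(t_h,x_h)\in I_h\times\R_h^n$. If $t_h<T_{\eps,h}$, let $\Gamma_b(t_h,x_h)$ be the finite set of triples $(t',x',l')\in\R_h\times\R_h^n\times\R_h^p$ such that
\begin{equation}\label{eq:step}
|t'-t_h-\eps|\le2h,\qquad(x'-x_h,\,l')\in\eps\,\FL_b(x_h)+\alpha\B.
\end{equation}
Then $t_h+\eps/2<t'<T+h$, so $(t',x')$ is a node. If $t_h\ge T_{\eps,h}$, let $\Gamma_b(t_h,x_h)=\emptyset$.

A node is \emph{terminal} at level $b$ if $\psi(x_h)\le b$ and, in the fixed-time version, also $t_h\ge T_{\eps,h}$. Put $Z_b(t_h,x_h)=\{0\}$ at terminal nodes and $Z_b(t_h,x_h)=\emptyset$ elsewhere. The approximate set-valued return function is defined backward in time by
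\begin{equation}\label{eq:dp}
V^{\eps,h}_b(t_h,x_h)=\E\bigg(Z_b(t_h,x_h)\cup\bigcup_{(t',x',l')\in\Gamma_b(t_h,x_h)}\big(l'+V^{\eps,h}_b(t',x')\big),\ P\bigg).
\end{equation}

A \emph{lattice path} at level $b$ from $(t_h,x_h)$ is a sequence $(t_j,x_j,z_j)_{0\le j\le N}$, $N\ge0$, that starts at $(t_h,x_h,0)$, satisfies $(t_{j+1},x_{j+1},z_{j+1}-z_j)\in\Gamma_b(t_j,x_j)$, and ends at a terminal node. Its cost is $z_N$. Let $Y^{\eps,h}_b(t_h,x_h)$ be the finite set of these costs. It increases with $b$ and satisfies (\ref{eq:dp}) with the operator $\E$ removed. By (\ref{eq:ext}) and backward induction, $V^{\eps,h}_b+P=Y^{\eps,h}_b+P$. Hence
\begin{equation}\label{eq:paths}
V^{\eps,h}_b(t_h,x_h)=\E(Y^{\eps,h}_b(t_h,x_h),P).
\end{equation}

\subsection{Comparison of lattice paths and processes}

A node is \emph{adjacent} to $(t,x)\in I\times\R^n$ if $|t_h-t|\le h$ and $\|x_h-x\|\le h$. The next proposition is the Euler estimate of \cite{DF,BR,CQS99}, with the violation of the constraints charged to the level.

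\begin{proposition}\label{prop:compare}
There is a constant $C>0$, computable from $K$, $M$ and $T$, such that with $\Delta=C\delta$, for every $b$, every $(t,x)$ and every adjacent node,
\begin{align}
Y^\rel_b(t,x)&\subset Y^{\eps,h}_{b+\Delta}(t_h,x_h)+\Delta\B,\label{eq:in1}\\
Y^{\eps,h}_b(t_h,x_h)&\subset Y_{b+\Delta}(t,x)+\Delta\B.\label{eq:in2}
\end{align}
Piecewise constant controls suffice in {\rm(\ref{eq:in2})}.
\end{proposition}
\begin{proof}
In this proof, the constants in $O(\cdot)$ are explicit functions of $K$, $M$ and $T$. We write $s_j=t+j\eps$ and $\xi_j=(x_j,z_j)$.

First, we prove (\ref{eq:in1}). Let $\xi$ be a relaxed process on $[t,\tau]$ at level $b$. Put $(t_0,\xi_0)=(t_h,x_h,0)$. For $j\ge1$ with $s_j\le\tau$, let $(t_j,\xi_j)$ be a lattice point nearest to $(s_j,\xi(s_j))$. Let $N$ be the first index such that $t_N\ge T_{\eps,h}$ or $s_{N+1}>\tau$. If $t_j<T_{\eps,h}$, then $s_{j+1}<T$. So $t_N\ge T_{\eps,h}$ in the fixed-time version. In both versions, $0\le\tau-s_N\le M\eps+2h$.

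Let $j<N$ and $r=h+M\eps$. For $s\in[s_j,s_{j+1}]$, we have $\|x(s)-x_j\|\le r$. The Lipschitz conditions on $g$, $f$ and $L$ give
$$\FL_b(x(s))\subset\FL_{b+Kr}(x_j)+Kr\B.$$
The set on the right is compact and convex. Integrating and adding the two rounding errors, we get
$$\xi_{j+1}-\xi_j\in\eps\,\FL_{b+Kr}(x_j)+(\eps Kr+2h)\B=\eps\,\FL_{b+Kr}(x_j)+\alpha\B.$$
Also $|t_{j+1}-t_j-\eps|\le2h$. Finally, $\|\xi(\tau)-\xi_N\|\le h+M(M\eps+2h)=O(\delta)$, so $\psi(x_N)\le b+O(\delta)$. We have built a lattice path at level $b+O(\delta)$ whose cost is within $O(\delta)$ of $z(\tau)$.

Second, we prove (\ref{eq:in2}). Take a lattice path at level $b$. Its times lie in $[-h,T+h]$ and increase by at least $\eps/2$ at each step, so $N\eps\le2T+1$. Hence
$$N\alpha=O(\delta),\qquad|s_N-t_N|\le h+2hN=O(\delta).$$
By Carath\'eodory's theorem, for each $j<N$ there are convex weights $\lambda_{ji}$ and points $u_{ji}\in U$, $1\le i\le n+p+1$, such that $g(x_j,u_{ji})\le b$ and
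$$\Big\|\xi_{j+1}-\xi_j-\eps\sum_i\lambda_{ji}\,(f,L)(x_j,u_{ji})\Big\|\le\alpha.$$
On $[s_j,s_{j+1}]$, apply the values $u_{ji}$ one after another, for the durations $\lambda_{ji}\eps$. After time $s_N$, apply a value $u_N$ with $g(x_N,u_N)\le b$, which exists by (\ref{eq:norm}). Let $\xi(\cdot)$ be the resulting state and accumulated cost on $[t,\infty)$, with $\xi(t)=(x,0)$.

Put $e_j=\|\xi(s_j)-\xi_j\|$. Then $e_0\le h$ and $\|x(s)-x_j\|\le e_j+M\eps$ on $[s_j,s_{j+1}]$. Therefore
$$e_{j+1}\le e_j+\eps K(e_j+M\eps)+\alpha\le(1+\eps K)e_j+2\alpha,$$
which gives $e_j\le\exp(K(2T+1))\,(h+2N\alpha)=O(\delta)$ for all $j\le N$.

Stop at $\tau=T$ in the fixed-time version and at $\tau=\min\{s_N,T\}$ in the free-time version. In both cases $|\tau-s_N|=O(\delta)$, so $\|\xi(\tau)-\xi_N\|=O(\delta)$. On $[t,\tau]$, each control value is used only within distance $O(\delta)$ of a state at which it satisfies $g\le b$. Hence (\ref{eq:constr}) holds at level $b+O(\delta)$, and the cost is within $O(\delta)$ of $z_N$.
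\end{proof}

\begin{corollary}\label{cor:relax}
For all $b$, $(t,x)$ and $\eta>0$, we have $Y^\rel_{b-\eta}(t,x)\subset\cl Y_b(t,x)\subset Y^\rel_b(t,x)$.
\end{corollary}
\begin{proof}
By (\ref{eq:in1}) and (\ref{eq:in2}), $Y^\rel_{b-\eta}\subset Y_b+2\Delta\B$ whenever $2\Delta\le\eta$. Let $\delta\to0$. The second inclusion follows from Proposition~\ref{prop:closed}.
\end{proof}

\section{Convergence rates for the set-valued return function $V_b$}\label{s:conv}

From now on, $\Delta=C\delta$ is as in Proposition~\ref{prop:compare}. Limits are taken as $\delta\to0$, that is, as $\eps\to0$ and $h/\eps\to0$. We begin with what is true at every level.

\begin{proposition}\label{prop:PK}
For every $b\in\R$, in the sense of Painlev\'e--Kuratowski,
$$\lim_{\delta\to0}\mathrm{Graph}(V^{\eps,h}_{b+\Delta}+P)=\Epi(V^\rel_b).$$
\end{proposition}
\begin{proof}
By (\ref{eq:paths}) and (\ref{eq:in1}), each point of $\Epi(V^\rel_b)$ is within $h+\Delta$ of the discrete epigraph. Conversely, suppose that points $(t_h,x_h,z_h)$ of the discrete epigraphs converge to $(t,x,z)$ along a sequence with $\delta\to0$. Let $t_h'$ be the point of $I$ nearest to $t_h$. By (\ref{eq:in2}), $z_h\in y_h+P+\Delta\B$ for some $y_h\in Y^\rel_{b+2\Delta}(t_h',x_h)$. A subsequence of the bounded sequence $(y_h)$ converges to some $y$, and $y\in Y^\rel_b(t,x)$ by Proposition~\ref{prop:closed}. Then $z\in y+P$.
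\end{proof}

To measure the error at $(t,x)$, we allow the scheme to be run at any level within $\Delta$ of $b$, including $b$ itself:
$$\err(b)=\sup\big\{d_P\big(V^{\eps,h}_{b'}(t_h,x_h),V_b(t,x)\big):\ |b'-b|\le\Delta,\ (t_h,x_h)\text{ adjacent to }(t,x)\big\}.$$
The comparison is with the original problem, not the relaxed one.

\begin{proposition}\label{prop:err}
For every $(t,x)$ and every $b$, $\err(b)\le\Delta+\osc(b,2\Delta)$.
\end{proposition}
\begin{proof}
We omit the arguments $(t,x)$ and $(t_h,x_h)$. For $|b'-b|\le\Delta$, Proposition~\ref{prop:compare} and Corollary~\ref{cor:relax} give
\begin{equation}\label{eq:sandwich}
Y^\rel_{b-2\Delta}\subset Y^{\eps,h}_{b'}+\Delta\B,\qquad Y^{\eps,h}_{b'}\subset Y^\rel_{b+2\Delta}+\Delta\B,\qquad Y^\rel_{b-2\Delta}\subset\cl Y_b\subset Y^\rel_{b+2\Delta}.
\end{equation}
We may assume that $r=\osc(b,2\Delta)<1$. Then $Y^\rel_{b+2\Delta}\subset Y^\rel_{b-2\Delta}+P+r\B$. Together with (\ref{eq:sandwich}), this yields
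$$\cl Y_b\subset Y^{\eps,h}_{b'}+P+(r+\Delta)\B,\qquad Y^{\eps,h}_{b'}\subset\cl Y_b+P+(r+\Delta)\B.$$
We conclude with (\ref{eq:ext}) and (\ref{eq:paths}).
\end{proof}

\begin{remark}\rm
For the problem of \cite{Guigue}, equation (\ref{eq:dp}) is the equation used there, and $\osc(0,\eta)=0$ for $\eta\le1$. Thus $V_0=V^\rel_0$, and $\err(0)\le C\delta$ uniformly in $(t,x)$ for small $\delta$. The convergence theorem of \cite[\S6]{Guigue} uses terminal values of norm $O(\eps)$ in place of $0$, and the lattice orthant in place of $\R^p_+$. These changes move the discrete epigraph by $O(\eps)$. So we recover that theorem, with the rate expected from \cite{BR}.
\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of {\rm\S\ref{s:P}}, fix $(t,x)\in I\times\R^n$ and $0<\gamma\le1$.
\begin{enumerate}
\item[\rm(i)] For all but countably many $b$, we have $V_b(t,x)=V^\rel_b(t,x)$ and $\err(b)\to0$.
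\item[\rm(ii)] If $P$ is solid, then $\err(b)=O(\delta^{\gamma/p})$ for $\gamma$-almost every $b$. In particular, $\err(b)=O(\delta^{1/p})$ for Lebesgue-almost every $b$.
\item[\rm(iii)] If $P$ is solid, then for every interval $J$ of length one and all $0<4h<\eps\le1$,
$$\bigg(\int_J\err(b)^p\,\mathrm{d}b\bigg)^{1/p}\le C'\delta^{1/p},$$
where $C'$ depends only on $K$, $M$, $T$, $p$ and $P$.
\item[\rm(iv)] For any $P$ and $\gamma$-almost every $b$, $\err(b)=O(\delta^a)$ for every $a<\gamma/p$.
\end{enumerate}
The exceptional sets may depend on $(t,x)$, and the constants in {\rm(ii)} and {\rm(iv)} may also depend on $b$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:relax}, $d_P(\cl Y_b,Y^\rel_b)\le\osc(b,\eta)$ for all $\eta>0$. If $\osc(b,\eta)\to0$, the closed sets $\cl Y_b+P$ and $Y^\rel_b+P$ coincide, and so do their Pareto optimal sets. All the estimates follow by inserting Proposition~\ref{prop:osc}, with $\eta=2\Delta$, into Proposition~\ref{prop:err}. For (iii), note that $\err(b)\le1$ gives $\err(b)^p\le2^{p-1}(\Delta+\osc(b,2\Delta)^p)$.
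\end{proof}

We next estimate the epigraph as a whole. Extend $V^{\eps,h}_{b'}$ to $I\times\R^n$ by giving it, at each point, its value at a nearest node. Let $F_{b'}$ be the epigraph of this extension.

\begin{theorem}\label{thm:epi}
Let $0<\gamma\le1$. The following estimates hold uniformly for $|b'-b|\le\Delta$.
\begin{enumerate}
\item[\rm(i)] Let $P$ be solid. For $\gamma$-almost every $b$, the symmetric difference of $F_{b'}$ and $\Epi(V_b)$ has outer Lebesgue measure $O(\delta^\gamma)$ in every bounded subset of $I\times\R^n\times\R^p$.
\item[\rm(ii)] Let $X\subset\R^n$ be compact. For $\gamma$-almost every $b$, the parts of $F_{b'}$ and $\Epi(V_b)$ above $I\times X$ are at Hausdorff distance $O(\delta^a)$ for every $a<\gamma/(n+p+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $e$ with $e+\B\subset P$, and let $\bar e=(0,0,e)$ and $G_b=\Epi(V^\rel_b)$. By (\ref{eq:sandwich}), both epigraphs contain $G_{b-2\Delta}+\Delta\bar e$ and are contained in $G_{b+2\Delta}-\Delta\bar e$. Their symmetric difference is therefore covered by the three Borel sets
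$$(G_{b+2\Delta}-\Delta\bar e)\setminus G_{b+2\Delta},\qquad G_{b+2\Delta}\setminus G_{b-2\Delta},\qquad G_{b-2\Delta}\setminus(G_{b-2\Delta}+\Delta\bar e).$$
Each $G_b$ is stable under the addition of positive multiples of $\bar e$. So the first and third sets meet each line parallel to $\bar e$ in a segment of length $O(\Delta)$. By Fubini's theorem, they have measure $O(\Delta)$ in any bounded set. For the second set, apply Lemma~\ref{lem:density} to the countably many functions $b\mapsto\vol(G_b\cap k\B)$, $k=1,2,\ldots$

(ii) Let $S_b$ be the graph of $Y^\rel_b$ above $I\times X$. By (\ref{eq:sandwich}), as in the proof of Proposition~\ref{prop:err}, the distance in question is at most $\Delta+\Hd(S_{b-2\Delta},S_{b+2\Delta})$. Apply Lemma~\ref{lem:cubes} with $d=n+p+1$.
\end{proof}

\section{A General Numerical Algorithm}\label{s:algo}

Theorem~\ref{thm:main} does not tell whether a given level is exceptional. Two runs of the scheme, one on each side of $b$, give an error bound that needs no such knowledge. Fix $(t,x)$ and an adjacent node. Only finitely many nodes can be reached from it, so each run is a finite computation.

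\medskip\noindent\textbf{Algorithm 1}
\begin{description}
\item[1] \textbf{Compute} $A^-=V^{\eps,h}_{b-\Delta}(t_h,x_h)$ and $A^+=V^{\eps,h}_{b+\Delta}(t_h,x_h)$ from (\ref{eq:dp}), storing one successor for each point that is kept.
\item[2] \textbf{If} $A^+=\emptyset$, report that the problem is infeasible and stop. Otherwise, if $A^-=\emptyset$, report that feasibility is undecided on this grid and stop.
\item[3] \textbf{Set} $\rho=\Delta+\Hd(A^-+P,A^++P)$ and $\theta=\min\{\sqrt\rho,\theta_0\}$.
\item[4] \textbf{Return} $A^-$, $\rho$ and the filtered set $A=\E(A^-,P_\theta)$. For each point of $A^-$, also return the control built from its lattice path in the proof of (\ref{eq:in2}).
\end{description}
\medskip

\begin{proposition}\label{prop:algo}
At every level $b$, a report of infeasibility is correct. If the algorithm reaches Step~{\rm4}, each returned control is admissible at level $b$, its cost is within $\Delta$ of the corresponding point of $A^-$, and
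$$\Hd(A^-+P,V_b(t,x)+P)\le\rho.$$
Suppose moreover that $V_b(t,x)\ne\emptyset$ and that $b$ is outside the countable set of Theorem~{\rm\ref{thm:main}(i)}. Then, for small $\delta$, the algorithm reaches Step~{\rm4} with $\rho\le\Delta+2\err(b)$, and
$$\Hd(A,V_b(t,x))\to0.$$
\end{proposition}
\begin{proof}
By (\ref{eq:in1}), $\cl Y_b\subset Y^\rel_b\subset A^++P+\Delta\B$. So $A^+=\emptyset$ implies $Y_b=\emptyset$. In Step~4, the same inclusion gives $\cl Y_b\subset A^-+P+\rho\B$. Inclusion (\ref{eq:in2}) at level $b-\Delta$ gives the claim on the controls and $A^-\subset Y_b+\Delta\B$. This proves the first part.

Under the additional assumptions, $\err(b)<1$ for small $\delta$. Then $A^-$ and $A^+$ are nonempty, and $\rho\le\Delta+2\err(b)\to0$ by the triangle inequality. Lemma~\ref{lem:filter}, with $S=\cl Y_b(t,x)$, completes the proof.
\end{proof}

\section{Examples}\label{s:ex}

We give two families of fixed-time problems with $C^\infty$ data that can be solved exactly. The first shows that the exponents in Theorem~\ref{thm:main} cannot be increased. The second shows that exceptional levels cannot be avoided in Proposition~\ref{prop:algo}. In both, $P=\R^p_+$, the initial time and state are $0$, and we write $V_b$ for $V_b(0,0)$.

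\subsection{Description}

\noindent\textbf{(MOC1)} Consider items $j=1,2,\ldots$ with weights $w_j>0$ such that
\begin{equation}\label{eq:weights}
\sum_{l>j}w_l\le w_j\ \text{ for all }j,\qquad\sum_jw_j\le1.
\end{equation}
Each tail of the series is at most half of the previous one, so $w_j\le2^{1-j}$. For $j=p(k-1)+i$ with $1\le i\le p$, item $j$ has the profit $\pi_j=2^{-k}\mathbf{e}_i$, where $\mathbf{e}_i$ is the $i$th unit vector of $\R^p$. A selection $\sigma=(\sigma_j)_{j\ge1}$, $\sigma_j\in\{0,1\}$, has weight $w(\sigma)=\sum_j\sigma_jw_j$ and profit $\pi(\sigma)=\sum_j\sigma_j\pi_j$.

Item $j$ is offered during the time slot $[2-1/j,\,2-1/(j+1)]$. This slot has length $7d_j$, where $d_j=1/(7j(j+1))$. Its middle seventh $[c_j,c_j+d_j]$ is the \emph{window} of item $j$. Let $\chi\ge0$ be a smooth function with compact support in $(0,1)$ and integral one, and put $\chi_j(c)=d_j^{-1}\chi((c-c_j)/d_j)$. Let $\varphi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

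Take $T=3$, $U=[-1,1]$, the state $x=(c,q,r)\in\R^3$, and
\begin{gather*}
\dot c=1,\qquad\dot q=u,\qquad\dot r=\sum_jw_j\,\chi_j(c)\,\varphi(q/d_j),\\
L=-\sum_j\chi_j(c)\,\varphi(q/d_j-2)\,\pi_j,\qquad g=\psi=r.
\end{gather*}
The derivatives of order $k$ of the $j$th terms are $O(2^{-j/p}j^{2k+2})$. So $f$ and $L$ are $C^\infty$ and bounded together with all their derivatives. We fix valid constants $K\ge1$ and $M\ge1$. The only constraint is the linear state constraint $r\le b$. Since $u$ enters only through $\dot q=u$, the relaxed and the original problems coincide.

\medskip\noindent\textbf{(MOC2)} Take $n=1$, $p=2$, $T=1$, $U=[0,1]^2$, $b=0$, and
$$\dot x=u_1,\qquad L=(-u_2\sin x,\ u_2),\qquad g=\psi=G(x).$$
Here $G$ ranges over the class $\mathcal G$ of nonnegative, $1$-Lipschitz, $C^\infty$ functions that vanish outside $(0,1)$.

\subsection{Results}

We first identify (MOC1) with the knapsack problem.

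\begin{lemma}\label{lem:knapsack}
For {\rm(MOC1)} and $b\ge0$, $V_b+P=\{-\pi(\sigma):w(\sigma)\le b\}+P$.
\end{lemma}
\begin{proof}
Given $\sigma$, keep $q=0$ except in the slots with $\sigma_j=1$. In such a slot, raise $q$ to $3d_j$, hold it there during the window, and bring it back to $0$. This process has cost $-\pi(\sigma)$, and $r$ increases from $0$ to $w(\sigma)$.

Conversely, take a process admissible at level $b$. Put $\sigma_j=1$ if $q>2d_j$ at some time in window $j$, and $\sigma_j=0$ otherwise. The cost then lies in $-\pi(\sigma)+P$. If $\sigma_j=1$, then $q>d_j$ throughout the window, because $|\dot q|\le1$. So $r$ increases by exactly $w_j$ there. Hence $w(\sigma)\le r(T)\le b$. Finally, $\{-\pi(\sigma):w(\sigma)\le b\}$ is compact, so taking the closure adds nothing.
\end{proof}

For a finite binary word $\beta$, let $\beta^-$ and $\beta^+$ be its completions by zeros and by ones.

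\begin{lemma}\label{lem:word}
Consider {\rm(MOC1)}. Let $b\ge0$, and let $\beta$ be a word of length $j$ with $w(\beta^-)>b$. Then
\begin{equation}\label{eq:far}
\dist(-\pi(\beta^+),V_b+P)\ge2^{-\lceil j/p\rceil}.
\end{equation}
If in addition $w(\beta^+)\le b+\delta/4$ and $M\eps+2h\le1$, then for every $b'\ge b$,
\begin{equation}\label{eq:lower}
d_P(V^{\eps,h}_{b'}(0,0),V_b)\ge2^{-\lceil j/p\rceil}-\delta^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $w(\sigma)\le b$. Then $\sigma$ does not begin with $\beta$. Let $l\le j$ be the first position where they differ. If $\sigma_l=1$, then (\ref{eq:weights}) gives $w(\sigma)\ge w(\beta^-)$, which is impossible. So $\sigma_l=0$ and $\beta_l=1$. Write $l=p(k-1)+i$, and compare the $i$th components of $\pi(\sigma)$ and $\pi(\beta^+)$. The items before $l$ contribute equally to both. The remaining items contribute at most $\sum_{k'>k}2^{-k'}=2^{-k}$ to the first. They contribute at least $2^{-k}+2^{-\lceil j/p\rceil}$ to the second, because $\beta^+$ selects item $l$ and all items after $j$. With Lemma~\ref{lem:knapsack}, this proves (\ref{eq:far}).

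For (\ref{eq:lower}), take the process associated with $\beta^+$ in the proof of Lemma~\ref{lem:knapsack}. Sample and round it at the times $s_k=k\eps$, $0\le k\le N$, as in the proof of (\ref{eq:in1}), with one change: replace $r(s_k)$ by $r(s_k)-k\alpha/2$ before rounding. Call the result $r_k$. We claim that this gives a lattice path at level $b$.

All rounding errors are at most $h/2$. If $s_k\le1$, then $r(s_k)=0$ and so $r_k\le0\le b$. If $s_k\ge1$, then $k\alpha/2\ge\alpha/(2\eps)\ge\delta/2$, because $KM\ge1$. In that case,
$$r_k\le b+\delta/4-\delta/2+h/2\le b.$$
So all control values are allowed at each node of the path, and its last node is terminal.

It remains to check (\ref{eq:step}). The functions $f$ and $L$ depend on the state only through $(c,q)$, which moves with speed at most one. Freezing the state at the $k$th node therefore changes the increment over one step by at most $\eps Kh/2+\eps^2K/2$. Rounding at the two ends adds at most $h$. These errors total at most $\alpha/2$, and the change made to $r$ adds $\alpha/2$. This proves the claim.

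Finally, $s_N\ge3-M\eps-2h\ge2$, so the cost of the path is within $h\le\delta^2$ of $-\pi(\beta^+)$. It belongs to $Y^{\eps,h}_{b'}(0,0)$ for every $b'\ge b$. Now (\ref{eq:lower}) follows from (\ref{eq:paths}) and (\ref{eq:far}).
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $p\ge1$. For {\rm(MOC1)}, put
$$\underline{\err}(b)=\inf_{b'\ge b}d_P(V^{\eps,h}_{b'}(0,0),V_b)\le\err(b).$$
\begin{enumerate}
\item[\rm(i)] If $w_j=2^{-j}$, then $\liminf_{\delta\to0}\delta^{-1/p}\,\underline{\err}(b)\ge\frac12\,16^{-1/p}$ for every $b\in[0,1)$.
\item[\rm(ii)] For each $0<\gamma<1$, there are weights such that $\limsup_{\delta\to0}\delta^{-\gamma/p}\,\underline{\err}(b)>0$ on a set of levels of positive $\gamma$-dimensional Hausdorff measure.
\item[\rm(iii)] For each positive function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, there are weights such that $\limsup_{\delta\to0}\underline{\err}(0)/\omega(\delta)=\infty$.
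\end{enumerate}
Statements {\rm(ii)} and {\rm(iii)} hold already along the grids $\eps=2^{-i}$, $h=4^{-i}$ used in {\rm\cite{Guigue}}.
\end{theorem}
\begin{proof}
(i) Let $\delta$ be so small that $b+\delta/4\le1$, and choose $j$ with $\delta/16<2^{-j}\le\delta/8$. The interval $(b,b+\delta/4]$ contains a closed dyadic interval of length $2^{-j}$. This interval is $[w(\beta^-),w(\beta^+)]$ for a word $\beta$ of length $j$. For small $\delta$, (\ref{eq:lower}) gives $\underline{\err}(b)\ge\frac12(\delta/16)^{1/p}-\delta^2$.

(ii) Let $\lambda=2^{-1/\gamma}<1/2$ and $w_j=(1-\lambda)\lambda^{j-1}$. The numbers $w(\sigma)$ form the Cantor set with ratio $\lambda$, which has positive $\gamma$-dimensional measure \cite[Chapter~4]{Mattila}. Let $b=w(\sigma)$, where $\sigma$ has infinitely many zeros. This excludes only countably many levels. If $\sigma_j=0$, the word $\beta=\sigma_1\cdots\sigma_{j-1}1$ satisfies
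$$b<w(\beta^-)<w(\beta^+)\le b+\lambda^{j-1}.$$
On the grids of the statement, $\delta=2^{1-i}$. For large $j$, one of them has $4\lambda^{j-1}\le\delta\le8\lambda^{j-1}$. Then (\ref{eq:lower}) gives
$$\underline{\err}(b)\ge\tfrac12\lambda^{j\gamma/p}-\delta^2\ge\tfrac12(\lambda\delta/8)^{\gamma/p}-\delta^2.$$

(iii) Choose $w_1\le1/2$ and $w_{j+1}\le w_j/2$ so small that $\omega(\delta)\le2^{-\lceil j/p\rceil}/j$ whenever $\delta\le16w_j$. The word $\beta=0\cdots01$ of length $j$ satisfies $0<w(\beta^-)<w(\beta^+)\le2w_j$. For large $j$, take a grid with $8w_j\le\delta\le16w_j$. Then $\delta^2=O(4^{-j})$, and (\ref{eq:lower}) gives $\underline{\err}(0)\ge j\,\omega(\delta)/2$.
\end{proof}

\begin{remark}\rm
Every pointed closed convex cone $P$ is contained in $\Phi\R^p_+$ for some invertible matrix $\Phi$, because its dual cone contains a basis. Replace $L$ by $\Phi L$ in (MOC1), and adjust $K$ and $M$. Shrinking the cone from $\Phi\R^p_+$ to $P$ can only increase the distance in (\ref{eq:far}), and the construction of the lattice path is unchanged. So Theorem~\ref{thm:sharp} holds for every $P$, with other constants.
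\end{remark}

We turn to (MOC2). A \emph{sampling method} is a sequence of deterministic procedures. The $k$th procedure evaluates $G$ at finitely many points, which it may choose adaptively, and returns a set $A_k(G)\subset\R^2$ that depends only on the values found. The following adversary argument is of the kind used for the solvability complexity index \cite{Hansen}.

\begin{proposition}\label{prop:impossible}
For {\rm(MOC2)}, no sampling method satisfies $\Hd(A_k(G),V_0)\to0$ for every $G\in\mathcal G$.
\end{proposition}
\begin{proof}
Let $a=\inf(\{x:G(x)>0\}\cup\{1\})$. Admissible trajectories satisfy $0\le x(s)\le\min\{s,a\}$, and the upper bound is itself admissible. If $a=0$, then $V_0=\{0\}$. If $a>0$, the first cost exceeds its minimum by at least $\int_0^1(1-u_2(s))\sin(\min\{s,a\})\,\mathrm{d}s$. So the second cost tends to $1$ along every sequence that minimizes the first, and $V_0$ contains a point with second component $1$.

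Suppose that a method converges for every $G\in\mathcal G$. We construct functions $G_i\in\mathcal G$ that vanish near $0$, starting from $G_1=0$ and $k_0=0$. Given $G_i$, choose $k_i>k_{i-1}$ such that $A_{k_i}(G_i)$ contains a point with second component greater than $1/2$. To obtain $G_{i+1}$, add a nonzero nonnegative smooth function with $C^i$ norm at most $2^{-i}$ and compact support in $(0,1/i)$. Choose this support disjoint from the finitely many points evaluated in computing $A_{k_1}(G_1),\ldots,A_{k_i}(G_i)$.

The limit $G$ belongs to $\mathcal G$ and has $a=0$, so $V_0=\{0\}$. Procedure $k_i$ finds the same values for $G$ as for $G_i$. Hence $A_{k_i}(G)=A_{k_i}(G_i)$, and $\Hd(A_{k_i}(G),V_0)\ge1/2$ for all $i$. This is a contradiction.
\end{proof}

\subsection{Discussion}

For (MOC1) with $w_j=2^{-j}$, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that the error is of exact order $\delta^{1/p}$ at almost every level in $(0,1)$. The exponent belongs to the problem as well as to the scheme. Indeed, (\ref{eq:far}) and the dyadic argument above give
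$$d_P(V_b,V_{b+\eta})\ge\tfrac12(\eta/4)^{1/p}\qquad\text{for }0\le b<b+\eta\le1.$$
A method that knows the constraint only to precision $\eta$ therefore cannot guarantee an error of smaller order than $\eta^{1/p}$.

This behavior does not occur for a smooth program with one inequality constraint on a compact finite-dimensional manifold. There, Sard's theorem makes almost every level regular, and the feasible set is locally Lipschitz in the level. In (MOC1), each number $w(\sigma)$ is a critical value of $u(\cdot)\mapsto r(T)$, and for $w_j=2^{-j}$ these numbers fill $[0,1]$.

\section{Conclusion}\label{s:con}

Guigue's convergence theorem extends to mixed and terminal constraints, free final times and general ordering cones, with the relaxed problem as the limit at every level. No constraint qualification is needed to obtain a rate at most levels. For a solid cone and $\gamma$-almost every level, the dominated sets converge with the optimal Hausdorff exponent $\gamma/p$, and the epigraphs converge locally in measure with exponent $\gamma$.

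We have not determined whether the exponent in Theorem~\ref{thm:epi}(ii) is optimal, or whether the endpoint $a=\gamma/p$ holds for cones with empty interior. The example (MOC1) relies on smooth functions that are not analytic, and it would be interesting to know whether polynomial data with a box of controls admit a better exponent.

\end{document}
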